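\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Row}{\mathcal{P}}
\newcommand{\Col}{\mathcal{Q}}
\newcommand{\Rf}{R_{\mathrm{f}}}
\newcommand{\Rv}{R_{\mathrm{v}}}

\title{Zero-Error Source Coding and Lossless Lumping of Markov Sources with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error source coding when the source and the decoder's side information together form a finite, irreducible, aperiodic Markov chain. Explicit memoryless sources, built from blocks of length $K$, determine the optimal fixed-length rate up to $O(1/K)$ and the optimal variable-length rate up to $O(\log K/K)$. For rational transition probabilities, approximating either rate is therefore algorithmically equivalent to approximating the Shannon capacity of a graph. The same rates govern finite-window lumpings that lose no information given the side information. The first rate fixes the smallest output alphabet, up to one letter in a boundary case. The second is the infimum of the output entropy rates.
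\end{abstract}

\section{Introduction}

Markov models of language or of reaction networks often have alphabets too large to store or transmit conveniently. Lumping maps such a model to a process on fewer letters, and it is called lossless if the information lost per time step is zero. Geiger and Temmel~\cite{GT} characterized the lossless lumpings of a Markov chain. Geiger and Hofer-Temmel~\cite{GH} constructed them with the graph-theoretic methods of zero-error information theory.

That connection led them to ask for a theory of zero-error source coding with memory. They described the relevant graph when the side information comes from a memoryless channel, and they proposed more general side information and variable-length codes as the next steps~\cite[Sec.~VII]{GH}. For memoryless sources, the optimal rates are the Witsenhausen rate~\cite{Wit} and the complementary graph entropy~\cite{AO,Koulgi}; see~\cite{Charpenay} for recent work. Markov sources with side information have been studied with small error probability~\cite{Cover,HW} and with side information at both ends~\cite{GK}. We know of no corresponding zero-error result with side information at the decoder only.

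We treat every source that, jointly with its side information, is a finite, irreducible, aperiodic Markov chain. Section~\ref{sec:lump} shows that lossless lumping with a finite window costs exactly the zero-error rates. This extends the spectral bound of~\cite[Prop.~4]{GH} to side information, by combining the criterion of~\cite{GT} with Krieger's markers~\cite{LM}.

Our main results are in Sections~\ref{sec:fixed} and~\ref{sec:variable}, where we reduce both rates to memoryless problems with explicit error terms. Every block code gives an upper bound on a rate, so the issue is to find matching lower bounds. The obstacle is that the encoder cannot see the state of the chain at the block boundaries. For fixed-length codes, we show that this ignorance is asymptotically free. For variable-length codes it is not: the encoder must also protect state sequences that are possible but exponentially unlikely. Section~\ref{sec:comp} concludes that both rates can be approximated if and only if the Shannon capacity of graphs can.

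The proofs in Section~\ref{sec:proofs} use two earlier ideas. The first is that a fixed number of decoders can be served at the rate of the worst one~\cite{GKV,Simonyi,Tuncel}. The second is the minimal transition block of symbolic dynamics~\cite{AQ,AHJ}. We prove the forms we need. We do not decide whether the Shannon capacity is computable. Section~\ref{sec:hidden} shows that the lumping theorem fails for hidden Markov sources.

\section{Preliminaries from Zero-Error Information Theory}
\label{sec:prel}

Logarithms are natural, and $\bar H$ denotes entropy rate. A \emph{Markov pair} is a stationary, irreducible, aperiodic Markov chain $S_n=(X_n,Z_n)$, $n\in\mathbb{Z}$, on a finite set $\St\subseteq\X\times\mathcal{Z}$. We put $N:=|\St|$. The encoder sees $\mathbf{X}$ and the decoder sees $\mathbf{Z}$. Neither process need be Markov on its own.

A \emph{path} is a sequence of states with positive probability. Its two components are its $X$-label and its $Z$-label, and a word over $\X$ is \emph{realizable} if it is an $X$-label. Any two states are joined by paths of every length at least $N^2$.

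For $u\in\X^K$, write $p\xrightarrow{u}q$ if there is a path $\sigma_0,\dots,\sigma_K$ from $p$ to $q$ such that $\sigma_1^K$ has $X$-label $u$. Let $T(u)$ be the Boolean matrix of this relation, so that $T(uv)=T(u)T(v)$. The sets
\[
 p\cdot u:=\{q: p\xrightarrow{u}q\}
 \quad\text{and}\quad
 \{p: p\xrightarrow{u}q\}
\]
are called \emph{rows} and \emph{columns}, respectively. The empty word is allowed, so singletons are both. For a row $\Row$, the set $\Row\cdot u:=\bigcup_{p\in\Row}p\cdot u$ is again a row.

For a graph $\G$, let $\alpha(\G)$ and $\chi(\G)$ be its independence and chromatic numbers. The chromatic entropy $H_\chi(\G,P)$ is the least entropy of a proper colouring under the vertex distribution $P$. In the normal product $\boxtimes$, two distinct tuples are adjacent if they are equal or adjacent in every coordinate.

\begin{definition}
The \emph{confusability graph} $\G_K$ has the realizable words of length $K$ as vertices. Two distinct words are adjacent if they are the $X$-labels of two paths with the same $Z$-label.
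\end{definition}

This graph is the complement of the characteristic graph of~\cite{GH} on the realizable words. Zero-error codes are its proper colourings. With $P_K$ the law of $X_1^K$, the optimal fixed-length and variable-length rates are
\begin{equation}
 \Rf:=\lim_{K\to\infty}\frac{\log\chi(\G_K)}{K},\quad
 \Rv:=\lim_{K\to\infty}\frac{H_\chi(\G_K,P_K)}{K}.
\end{equation}
The limits exist by subadditivity, as $\G_{K+L}\subseteq\G_K\boxtimes\G_L$.

For an iid pair we have $\G_K=\G^{\boxtimes K}$ with $\G=\G_1$, and every graph $\G$ arises in this way. We denote the two rates of such a source by $\Rf(\G)$ and $\Rv(\G,P)$. The Shannon capacity~\cite{Shannon} is $\Theta(\G):=\lim_n\alpha(\G^{\boxtimes n})^{1/n}$. For a set $\mathcal{T}$ of words of length $n$, let $\G[\mathcal{T}]$ be the subgraph of $\G^{\boxtimes n}$ that it induces.

\begin{lem}[\cite{KL,CK,Marton,Koulgi}; see also \cite{Vrana}]\label{lem:types}
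For every graph $\G$ and distribution $P$ there is a number $C(\G,P)$ with the following property. If $\mathcal{T}_n$ are type classes of length $n\to\infty$ whose types tend to $P$, then
\begin{align*}
 \tfrac1n\log\alpha(\G[\mathcal{T}_n])&\to C(\G,P),\\
 \tfrac1n\log\chi(\G[\mathcal{T}_n])&\to \Rv(\G,P)=H(P)-C(\G,P).
\end{align*}
Moreover, $\Rf(\G)=\max_P\Rv(\G,P)$ and $\log\Theta(\G)=\max_P C(\G,P)$.
\end{lem}

\section{Lossless Lumpings with Side Information}
\label{sec:lump}

\begin{definition}
A \emph{lumping} with $M$ letters is a map $g:\X^{2w+1}\to\{0,\dots,M-1\}$ for some $w\ge0$. It defines the process $Y_n:=g(X_{n-w}^{n+w})$. It is \emph{lossless} if
\[
 \bar H(\mathbf{X}|\mathbf{Y},\mathbf{Z}):=\lim_{n\to\infty}\tfrac1n H(X_1^n|Y_1^n,Z_1^n)=0 .
\]
\end{definition}

For $w=0$ and constant $\mathbf{Z}$, this is the notion of~\cite{GT,GH}. It is a condition on an average, so one might expect the Slepian--Wolf rate $\bar H(\mathbf{X}|\mathbf{Z})$ to be its cost. In Section~\ref{proof:lump} we prove that the cost is given by the zero-error rates.

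\begin{thm}\label{thm:lump}
For every Markov pair, the following hold.
\begin{enumerate}
\item[(a)] A lossless lumping with $M$ letters exists if $\log M>\Rf$, and only if $\log M\ge\Rf$.
\item[(b)] The infimum of $\bar H(\mathbf{Y})$ over all lossless lumpings is $\Rv$.
\end{enumerate}
\end{thm}

The smallest alphabet thus has $\lceil e^{\Rf}\rceil$ letters, except that one more may be needed if $e^{\Rf}$ is an integer. Without side information, $e^{\Rf}$ is the largest eigenvalue of the adjacency matrix of the chain. In that case (a) is classical, and Marcus's theorem~\cite{Marcus} shows that the extra letter is not needed.

\section{Fixed-Length Codes}
\label{sec:fixed}

We now build memoryless sources from a Markov pair by fixing the states at both ends of a block.

\begin{definition}
For $p,q\in\St$, the \emph{bridge graph} $\B_K^{p,q}$ has as vertices the words $u\in\X^K$ with $p\xrightarrow{u}q$. Two distinct words $u,u'$ are adjacent if $p\xrightarrow{u}q$ and $p\xrightarrow{u'}q$ are witnessed by paths with the same $Z$-label.
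\end{definition}

Loops at one state $s$ can be concatenated freely, so $\B_K^{s,s}$ yields a lower bound on $\Rf$. In Section~\ref{proof:fixed} we show that this bound is off by at most a constant per block.

\begin{thm}\label{thm:fixed}
For every Markov pair, every $s\in\St$, and every $K\ge N^2$,
\begin{equation}\label{eq:fixed}
 0\le K\Rf-\Rf(\B_K^{s,s})\le\kappa,
\end{equation}
where $\kappa:=N^2\log2+2(2^N+N^2)\log|\X|$.
\end{thm}

The upper bound does not follow by sorting words according to their boundary states. These states include $Z$, so one word belongs to several bridge graphs, and the encoder has to colour their union. The chromatic number of a union can be the product of the chromatic numbers.

Theorem~\ref{thm:fixed} turns every converse for memoryless sources into one for Markov pairs. For instance, Lov\'asz's function~\cite{Lovasz79} gives $K\Rf\ge\log\vartheta(\overline{\B_K^{s,s}})$. The theorem also shows that telling the encoder every $K$-th symbol of $\mathbf{Z}$ saves at most $\kappa/K$, because the chain may be in state $s$ at all these times.

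\begin{example}
Let $B_n$ be fair bits, and let the \emph{mode} $D_n:=D_{n-1}\oplus B_n$ be stationary. Let $X_n:=(B_n,V_n)$ with $V_n$ uniform on $\mathbb{Z}_5$. The decoder sees $B_n$, $D_n$, and the sum of $V_n$ and a noise symbol. The noise is uniform on $\{0,1\}$ in mode $0$ and on $\{0,2\}$ in mode $1$, and all random choices are independent.

Any two values of $V_n$ are confusable in one of the modes, so a lossless lumping with $w=0$ needs five letters. The graph $\B_K^{s,s}$ is a disjoint union of copies of the $(K-1)$-th power of the pentagon, whose rate is $\log\sqrt5$~\cite{Wit,Lovasz79}. Hence $\Rf=\log\sqrt5$, and the best lumping with a window has exactly three letters.
\end{example}

\section{Variable-Length Codes}
\label{sec:variable}

It is natural to equip the bridge graphs with the law of the chain and to expect an analogue of~\eqref{eq:fixed} for $\Rv$. This fails, because a single bit at the encoder can change $\Rv$.

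\begin{example}\label{ex:phantom}
Keep $B_n$ and $D_n$, and fix $0<\varepsilon<1/2$. Let $F_n$ equal $D_n$, flipped independently with probability $\varepsilon$. Let $X_n:=(B_n,F_n,V_n)$ with $V_n$ a fair bit. The decoder sees $B_n$, $D_n$, and $F_n$, and it sees $V_n$ exactly when $F_n=D_n$.

An encoder that knows $D_0$ knows the set $E$ of erased positions and achieves the rate $\varepsilon\log2$. Without $D_0$, the complementary mode sequence is also possible, and it erases the complement $E^c$. Words that differ only in the bits $V_n$, $n\in E^c$, therefore form a clique, and $\Rv\ge(1-\varepsilon)\log2$. Equality holds, since the encoder can send the sum modulo $2$ of the two zero-padded strings indexed by $E$ and $E^c$.
\end{example}

The rate in this example is set by a state sequence that is exponentially unlikely given the source. To account for such sequences, we follow a row alongside the chain:
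\[
 \Row_i:=\Row_{i-1}\cdot U_i,\qquad U_i:=X_{(i-1)K+1}^{iK}.
\]
Then $(S_{iK},\Row_i)$ is a finite Markov chain on pairs of a state and a row. The state need not belong to the row. An empty row stays empty.

\begin{definition}
A \emph{scenario} is a recurrent class of this chain whose rows are nonempty. Let $\mathcal{N}_K$ be the finite set of laws of $(\Row_0,U_1)$ under the stationary distributions of the scenarios.

The graph $\Hg_K$ has as vertices the pairs $(\Row,u)$ of a nonempty row and a word in $\X^K$. Two vertices $(\Row,u)$ and $(\Row,u')$ with the same row are adjacent if $u$ and $u'$ are adjacent in $\B_K^{p,q}$ for some $p\in\Row$ and $q\in\St$. There are no other edges.
\end{definition}

Scenarios exist, because a row containing the true state never becomes empty. In every scenario the states $S_n$ have their original stationary law. Example~\ref{ex:phantom} has two scenarios, in which the row has the true mode or the opposite one. In Section~\ref{proof:variable} we prove

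\begin{thm}\label{thm:variable}
For every Markov pair there is a constant $\kappa'$ such that, for all $K\ge1$,
\begin{equation}\label{eq:variable}
 -N^2\log2\le\max_{\nu\in\mathcal{N}_K}\Rv(\Hg_K,\nu)-K\Rv\le\kappa'\log(K+1).
\end{equation}
If the transition probabilities are rational, then $\kappa'$ and the rational distributions in $\mathcal{N}_K$ can be computed from them.
\end{thm}

\section{A Computational Perspective}
\label{sec:comp}

To \emph{approximate} a quantity means to return it within $\varepsilon$, given an instance and a rational $\varepsilon>0$. Two such problems are \emph{equivalent} if each can be solved by an algorithm with access to an oracle for the other. No bound on the running time is implied. Both corollaries below are proved in Section~\ref{proof:comp}.

\begin{cor}\label{cor:equiv}
The following problems are equivalent:
\begin{enumerate}
\item[(i)] approximating $\Theta(\G)$ for finite graphs $\G$;
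\item[(ii)] approximating $\Rf$ for Markov pairs with rational transition probabilities;
\item[(iii)] approximating $\Rv$ for the same pairs.
\end{enumerate}
\end{cor}

We finally return to the model of~\cite[Prop.~5]{GH}, where $\mathbf{Z}$ is the output of a discrete memoryless channel with input $\mathbf{X}$. The \emph{confusion graph} of the channel joins two inputs if they share an output. We allow inputs that are Markov of any finite order $k$, with an irreducible and aperiodic chain of overlapping $k$-blocks.

\begin{cor}\label{cor:dichotomy}
Fix a discrete memoryless channel, and consider such inputs with rational transition probabilities. If the confusion graph is a disjoint union of cliques, then $\Rf$ can be approximated by an algorithm. Otherwise, approximating $\Rf$ is equivalent to approximating the Shannon capacity of graphs.
\end{cor}

The first case consists of the channels that confuse inputs in the way a lumping function does. The second case already includes a channel with three inputs and two outputs, although its memoryless problem is trivial.

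\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lump}}
\label{proof:lump}

\emph{Converse.} We adapt the split-merge argument of~\cite[Thm.~1]{GT}. Let $g$ be lossless and $K\ge4w+2$. Colour $u\in\X^K$ by its first and last $2w+1$ letters and by the values $g(u_{t-w}^{t+w})$, $w<t\le K-w$.

Suppose that two adjacent words have the same colour, and let $\sigma,\sigma'$ be paths witnessing their adjacency. These paths share their first and last $2w+1$ states. Exchanging them at times $1,\dots,K$ therefore changes neither $\mathbf{Y}$ nor $\mathbf{Z}$. By the Markov property, given the event $S_1^K\in\{\sigma,\sigma'\}$, the choice between them is independent of all other states. Hence
\[
 \eta:=H\big(X_1^K\,\big|\,\mathbf{Y},\mathbf{Z},(X_t)_{t\notin[1,K]}\big)>0 .
\]
The chain rule and stationarity give $H(X_1^{nK}|Y_1^{nK},Z_1^{nK})\ge n\eta$, a contradiction. So the colouring is proper. It follows that $\log\chi(\G_K)\le K\log M+O(1)$ and $H_\chi(\G_K,P_K)\le H(Y_1^K)+O(1)$. Thus $\Rf\le\log M$ and $\Rv\le\bar H(\mathbf{Y})$.

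\emph{Markers.} Krieger's marker lemma~\cite[Lem.~10.1.8]{LM} provides, for each $K$, a shift-invariant rule with a finite window that marks some positions of $x\in\X^{\mathbb{Z}}$. Markers are at least $K$ apart. If no marker lies at distance less than $K$ from $t$, then $x_{t-K}^{t+K}$ has a period less than $K$.

The markers cut $\mathbb{Z}$ into \emph{pieces} $[a,b)$, which may be infinite. Call a piece \emph{short} if it has at most $K^2$ positions, and \emph{long} otherwise. Suppose that the windows centred at $t$ and $t+1$ have periods $i<K$ and $j<K$. For $r=t+K+1$,
\[
 x_r=x_{r-j}=x_{r-j-i}=x_{r-i},
\]
so the second window also has period $i$. A long piece therefore has a period less than $K$. If it is finite, it is determined by its length and its first $2K+1$ letters.

\emph{Achievability in (a).} Let $\log M>\Rf$, so that $M\ge2$. We write an $M$-ary word of the same length on each piece.
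\begin{itemize}
\item On a short piece of length $n$, write $1$, then $n$ in a field of $O(\log K)$ digits, and then the colour of the piece in an optimal colouring of $\G_n$.
\item On a long piece, write $0$, then its first $2K+1$ letters in a field of $O(K)$ digits, then zeros, and a final $1$. On an infinite piece, omit the parts belonging to a missing end.
\end{itemize}
For large $K$ everything fits, because $\frac1n\log\chi(\G_n)\to\Rf<\log M$. Each output letter depends on a bounded window of $x$.

The words written on finite pieces form a prefix code. Given the first marker in $[1,n]$, the decoder can therefore parse $Y_1^n$ and, with $Z_1^n$, recover every piece contained in $[1,n]$. If markers have positive probability, then by ergodicity these pieces miss only $o(n)$ positions in expectation. Otherwise $\mathbf{X}$ almost surely has a period less than $K$, and $\bar H(\mathbf{X})=0$. In both cases the lumping is lossless.

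\emph{Achievability in (b).} Choose $k$ and a proper colouring $\varphi$ of $\G_k$ with $H(\varphi(X_1^k))\le k(\Rv+\varepsilon)$. Let $\pi$ be the law of this colour, and give a block starting at $t$ the cost $\lambda_t:=-\log\pi(\varphi(X_t^{t+k-1}))$.

Take $K$ much larger than $k$. A short piece $[a,b)$ can be filled with consecutive $k$-blocks starting from any of $k$ offsets, leaving fewer than $2k$ positions uncovered. Choose the cheapest offset. Its total cost is at most $\frac1k\sum_{t\in[a,b)}\lambda_t$.

Let $Y_t$ record whether $t$ is a marker. In addition, it records the colour of the block if a chosen block starts at $t$, a blank elsewhere in the chosen blocks, and $X_t$ at all other positions. This lumping is lossless.

To describe $Y_1^n$, list the markers, the offset and uncovered letters of each short piece, and the period pattern of each long piece. Then encode the colours with the ideal lengths $-\log\pi$. There are at most $n/K+2$ short and $n/K^2+2$ long pieces, and the two boundary pieces cost $O(1)$ as $n\to\infty$. Hence
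\[
 \bar H(\mathbf{Y})\le\Rv+\varepsilon+O\big((k+\log K)/K\big).
\]
Let $K\to\infty$ and then $\varepsilon\to0$.\qed

\subsection{Serving Several Decoders at Once}
\label{proof:stair}

The next lemma is a version of the theorem of Gargano, K\"orner, and Vaccaro~\cite{GKV}, in the source coding form of~\cite{Simonyi,Tuncel}. The construction resembles the chaining used for universal polar codes~\cite{HU}.

\begin{lem}\label{lem:stair}
Let $\mathcal{V}$ be a finite set and $I:=\{1,\dots,J\}^k$. Let $\varphi_{j,t}:\mathcal{V}\to\mathbb{Z}_Q$ be maps, for $1\le j\le k$ and $t\in I$. There is a map $\Phi$ on $\mathcal{V}^I$ with at most $Q^{(J+1)^k}$ values and the following property. If $v\ne v'$ and $\Phi(v)=\Phi(v')$, then for every $j$ there is a $t$ with $v_t\ne v'_t$ and $\varphi_{j,t}(v_t)=\varphi_{j,t}(v'_t)$.
\end{lem}

\begin{proof}
Let $e_1,\dots,e_k$ be the unit vectors. For $\tau\in\{0,\dots,J\}^k$ put
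\[
 \Phi(v)_\tau:=\sum_{i=1}^k\varphi_{i,\tau+e_i}(v_{\tau+e_i})\bmod Q,
\]
omitting terms with $\tau+e_i\notin I$. Given $j$, choose $t$ with $v_t\ne v'_t$ and with $t_j$ minimal, and take $\tau=t-e_j$. Each index $\tau+e_i$ with $i\ne j$ has $j$-th coordinate $t_j-1$. The corresponding terms agree for $v$ and $v'$, and hence so does the $j$-th term.
\end{proof}

Both applications use the same layout. Let $n=LJ^k$. Split a realizable word $x_0^{nK}$ into $x_0$ and blocks $u_1,\dots,u_n$ of length $K$. Group every $L$ consecutive blocks into a \emph{superblock}, and index the superblocks by $t\in I$. The \emph{header} of the word is
\[
 \big(x_0,T(u_1),\dots,T(u_n)\big).
\]
It takes at most $|\X|2^{nN^2}$ values, and it determines the last letter of each block.

Suppose that two words with the same header are adjacent, as witnessed by paths $\sigma,\sigma'$. At the block boundaries, these paths have equal $X$-components and equal $Z$-components. So
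\begin{equation}\label{eq:boundary}
 \sigma_{iK}=\sigma'_{iK},\qquad 0\le i\le n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{proof:fixed}

Write $\B_K:=\B_K^{s,s}$. Concatenation maps $\B_K^{\boxtimes n}$ onto a subgraph of $\G_{nK}$, which gives the first inequality in~\eqref{eq:fixed}.

For a nonempty row $\Row$ and a nonempty column $\Col$, let $\B_K^{\Row,\Col}$ be the union of the graphs $\B_K^{p,q}$ with $p\in\Row$ and $q\in\Col$. Put $c:=2^N+N^2$. We claim that
\begin{equation}\label{eq:embed}
 \B_K^{\Row,\Col}\text{ is isomorphic to a subgraph of }\B_{K+2c}.
\end{equation}
Write $\Row=r\cdot a'$ with $a'$ as short as possible. The prefixes of $a'$ lead from $r$ to distinct sets, so $|a'|<2^N$. Prepending the label of a path from $s$ to $r$ gives a word $a$ of length exactly $c$ with $\Row\subseteq s\cdot a$. Symmetrically, there is a word $b$ of length $c$ with $q\xrightarrow{b}s$ for all $q\in\Col$.

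Consider the injective map $u\mapsto aub$. If $u,u'$ are adjacent in $\B_K^{p,q}$, extend both witnessing paths by the same path $s\xrightarrow{a}p$ and the same path $q\xrightarrow{b}s$. The extended paths still have equal $Z$-labels. This proves~\eqref{eq:embed}.

We now colour $\G_{nK+1}$, with $k=N^2$ and $Q:=\chi(\B_{K+2c}^{\boxtimes L})$. Identify the indices $j$ of Lemma~\ref{lem:stair} with the pairs $(p,q)\in\St^2$. For each pair, the header determines the rows and columns
\[
 \Row_i:=p\cdot u_1\cdots u_i,\qquad
 \Col_i:=\{r: r\xrightarrow{u_{i+1}\cdots u_n}q\}.
\]
If $q\in\Row_n$, all these sets are nonempty. In that case, consider the normal product of the graphs $\B_K^{\Row_{i-1},\Col_i}$ over the blocks $i$ of superblock $t$. By~\eqref{eq:embed}, it has a proper colouring $\varphi_{(p,q),t}$ with $Q$ colours. Set $\varphi_{(p,q),t}$ to zero wherever it is not yet defined. Colour each word by its header and by the value of the map $\Phi$ belonging to this header.

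Suppose that adjacent words have the same colour, with witnesses $\sigma,\sigma'$. Take $(p,q):=(\sigma_0,\sigma_{nK})$. By~\eqref{eq:boundary}, both paths pass through the same state of $\Row_i\cap\Col_i$ at each time $iK$. So their $i$-th blocks are equal or adjacent in $\B_K^{\Row_{i-1},\Col_i}$. Hence $\varphi_{(p,q),t}$ separates the two words on every superblock where they differ. This contradicts Lemma~\ref{lem:stair}.

The colouring is therefore proper, and
\[
 \log\chi(\G_{nK+1})\le\log|\X|+nN^2\log2+(J+1)^k\log Q .
\]
Divide by $n=LJ^k$. Letting $J\to\infty$ and then $L\to\infty$ gives, for all $K\ge1$,
\[
 K\Rf\le N^2\log2+\Rf(\B_{K+2c}).
\]
Since $\Rf\le\log|\X|$, this proves the second inequality in~\eqref{eq:fixed} for block lengths above $2c$. For shorter blocks, $K\Rf\le\kappa$ holds trivially.\qed

\subsection{Proof of Theorem~\ref{thm:variable}}
\label{proof:variable}

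Put $\gamma:=\max_{\nu\in\mathcal{N}_K}\Rv(\Hg_K,\nu)$.

\emph{First inequality.} Fix $\varepsilon>0$. Let $\mathcal{T}$ be the set of words of $L$ vertices of $\Hg_K$ whose type is within $\delta$ of a member of $\mathcal{N}_K$. There are only polynomially many types. By Lemma~\ref{lem:types}, for small $\delta$ and all large $L$,
\[
 Q:=\chi(\Hg_K[\mathcal{T}])\le e^{L(\gamma+\varepsilon)} .
\]
Fix a proper $Q$-colouring of $\Hg_K[\mathcal{T}]$.

Use the layout of Section~\ref{proof:stair} with $k=N$, and identify the indices $j$ with the states $p$. The header determines the rows $\Row_i^p:=p\cdot u_1\cdots u_i$. The \emph{$p$-transcript} of a superblock is the sequence of the pairs $(\Row_{i-1}^p,u_i)$ over its blocks. Call a superblock \emph{atypical} if, for some $p$, the row at its end is nonempty and its $p$-transcript is not in $\mathcal{T}$. Let $\varphi_{p,t}$ be the colour of the $p$-transcript if this transcript lies in $\mathcal{T}$, and zero otherwise.

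Colour each word by its header, by the value of $\Phi$, and by the positions and contents of its atypical superblocks. Suppose that adjacent words have the same colour, with witnesses $\sigma,\sigma'$, and take $p:=\sigma_0$. By~\eqref{eq:boundary}, both paths pass through the same state of $\Row_i^p$ at each time $iK$. A superblock on which the words differ is not atypical. Its two $p$-transcripts thus lie in $\mathcal{T}$ and are adjacent, so $\varphi_{p,t}$ separates them. This contradicts Lemma~\ref{lem:stair}, and the colouring is proper.

For each $p$, the chain $(S_{iK},\Row_i^p)$ almost surely enters a recurrent class. This class either has empty rows or is a scenario. In a scenario, a transcript lies in $\mathcal{T}$ with probability at least $1-\varepsilon$ for large $L$, by the ergodic theorem, whatever the initial state. The expected fraction of atypical superblocks is therefore at most $N\varepsilon+o(1)$ as $J\to\infty$. Bounding the entropy of the colour and dividing by $n$ gives
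\[
 K\Rv\le N^2\log2+\gamma+\varepsilon+\tfrac{\log2}{L}+N\varepsilon K\log|\X| .
\]
Let $L\to\infty$ and then $\varepsilon\to0$.

\emph{Second inequality.} Edges of $\Hg_K$ in successive blocks may use boundary states that do not match. The following lemma, a form of the minimal transition blocks of~\cite{AQ,AHJ}, lets us join them.

\begin{lem}\label{lem:route}
There is a nonempty realizable word $m$ with the following property. If $p_1,p_2$ lie in a common row, $p_1\xrightarrow{m}q_1$, and $p_2\xrightarrow{m}q_2$, then $p_1\xrightarrow{m}q_2$.
\end{lem}

\begin{proof}
The matrices $T(u)$ of nonempty words form a finite semigroup. It contains a nonzero idempotent, namely a power of the matrix of a closed path. Order the idempotents by setting $f\le e$ if $ef=fe=f$, and let $e=T(m)$ be minimal among the nonzero ones.

The relation $e$ is transitive and equals $e^{N+2}$. By the pigeonhole principle, there are states $r_1,r_2$ with
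\[
 e(p_i,r_i)=e(r_i,r_i)=e(r_i,q_i)=1,\qquad i=1,2 .
\]
Let $p_1,p_2\in r\cdot a$, and choose $b$ with $r_1\xrightarrow{b}r$. The matrix $T(mbam)$ relates $r_1$ to both $r_1$ and $r_2$. So does its idempotent power $f$. Since $f\le e$ and $f\ne0$, we have $f=e$. Thus $e(r_1,r_2)=1$, and transitivity gives $e(p_1,q_2)=1$.
\end{proof}

From any state, the word $m$ appears within the next $|m|+N^2$ steps with probability bounded away from zero. Hence there is an $h=O(\log(K+1))$ such that $X_2^h$ avoids $m$ with probability at most $1/K$. If $K<2h$, the required inequality follows from $\gamma\le N\log2+K\log|\X|$. So assume $K\ge2h$.

The \emph{margins} of a block are its first $h$ and its last $h$ letters. A block is \emph{good} if each margin, with its first letter removed, contains $m$. Fix a scenario with law $\nu$ and run it in its stationary distribution. The process $A_i:=(\Row_{i-1},U_i)$ is then stationary and ergodic, with marginal $\nu$.

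Let $\Delta$ list the margins of the first $n$ blocks and the full contents of those that are not good. Then
\begin{equation}\label{eq:delta}
 H(\Delta)\le n(2h+2)\log|\X| .
\end{equation}

We claim that, if two possible values of $A_1^n$ have the same $\Delta$ and are adjacent in $\Hg_K^{\boxtimes n}$, then their source words $x,x'$ are adjacent in $\G_{nK}$. The two values have the same rows, so $x\ne x'$. The rows of a scenario are nonempty, so there is a path $\rho$ that starts in $\Row_0$ and reads $x$. On blocks where $x$ and $x'$ agree, we use $\rho$ for both words.

Consider a block $i$ on which they differ. It is good, and the margins agree. Adjacency in $\Hg_K$ gives paths $\sigma,\sigma'$ across this block that start in $\Row_{i-1}$, read the two words, and have equal $Z$-labels. In the margins they also have equal $X$-labels, so they coincide there.

At each time $t$ of the block, both $\rho_t$ and $\sigma_t$ lie in the row $\Row_0\cdot x_1^t$. By Lemma~\ref{lem:route}, we can cross from $\rho$ to $\sigma$ while reading $m$ in the first margin. Likewise, we can cross back to $\rho$ while reading $m$ in the last margin. The same two crossings serve for $\sigma'$. This produces paths for both words that have equal $Z$-labels and agree with $\rho$ at the ends of the block. Doing so in every such block proves the claim.

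Now let $\varphi$ be any proper colouring of $\G_{nK}$, and write $\varphi$ also for the colour of $X_1^{nK}$. By the claim, the values of $A_1^n$ compatible with given values of $\varphi$ and $\Delta$ form an independent set. The type of $A_1^n$ has entropy $O(\log n)$ and tends to $\nu$ in probability. Lemma~\ref{lem:types} thus gives
\[
 H(A_1^n|\varphi,\Delta)\le nC(\Hg_K,\nu)+o(n),
\]
uniformly in $\varphi$. We also have
\[
 nK\bar H(\mathbf{X})\le H(X_1^{nK})\le H(\varphi)+H(\Delta)+H(A_1^n|\varphi,\Delta).
\]
Together with~\eqref{eq:delta}, this yields
\[
 K\Rv\ge K\bar H(\mathbf{X})-C(\Hg_K,\nu)-(2h+2)\log|\X| .
\]

By the Markov property, $H(X_t|X_1^{t-1},S_0)\le\bar H(\mathbf{X})$ for all $t\ge1$. Hence
\[
 H(\nu)\le N\log2+H(X_1^K)\le N\log2+\log N+K\bar H(\mathbf{X}).
\]
Since $\Rv(\Hg_K,\nu)=H(\nu)-C(\Hg_K,\nu)$, we obtain
\[
 \Rv(\Hg_K,\nu)-K\Rv\le N\log2+\log N+(2h+2)\log|\X| .
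\]
This is the second inequality in~\eqref{eq:variable}.

The word $m$ is found by listing a finite semigroup. For rational transition probabilities, the constant in the choice of $h$ is then computable. The laws in $\mathcal{N}_K$ are obtained by solving rational linear systems.\qed

\subsection{Proofs of Corollaries~\ref{cor:equiv} and~\ref{cor:dichotomy}}
\label{proof:comp}

We first make the relation of~\cite{Marton} between the memoryless quantities effective. A vertex-transitive graph $\G$ on $v$ vertices has fractional chromatic number $v/\alpha(\G)$. So $\chi(\G)\le(1+\log v)\,v/\alpha(\G)$ by~\cite{Lovasz75}. Under the uniform law, every proper colouring has entropy at least $\log(v/\alpha(\G))$. Applying both bounds to the powers of $\G$ gives
\begin{equation}\label{eq:transitive}
 \Rf(\G)=\Rv(\G,\mathrm{unif})=\log v-\log\Theta(\G).
\end{equation}

Now let $\G$ and $P$ be arbitrary. Let $\mathcal{T}$ be the type class in which each vertex $a$ occurs $\lfloor nP(a)\rfloor$ times. Let $\mathcal{T}'$ be a type class of length $nl$ in which each $a$ occurs at least $\lfloor nlP(a)\rfloor$ times.

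Appending a fixed tail makes $\G[\mathcal{T}]^{\boxtimes l}$ an induced subgraph of the vertex-transitive graph $\G[\mathcal{T}']$. Averaging over the automorphisms of the latter gives
\[
 1\le\frac{\alpha(\G[\mathcal{T}'])}{\alpha(\G[\mathcal{T}]^{\boxtimes l})}\le\frac{|\mathcal{T}'|}{|\mathcal{T}|^l}.
\]
Taking logarithms, dividing by $l$, and letting $l\to\infty$, we get
\begin{equation}\label{eq:effective}
 0\le nC(\G,P)-\log\Theta(\G[\mathcal{T}])\le nH(P)-\log|\mathcal{T}| .
\end{equation}
By Stirling's formula the right side is $O(\log n)$. The constant is computable from the number of vertices and does not depend on $P$. For given $n$, only finitely many classes $\mathcal{T}$ occur as $P$ varies.

\emph{Corollary~\ref{cor:equiv}.} By~\eqref{eq:effective} and Lemma~\ref{lem:types}, an oracle for (i) lets us approximate $\Rv(\G,P)$ for rational $P$, and also $\Rf(\G)$. Theorems~\ref{thm:fixed} and~\ref{thm:variable} then solve (ii) and (iii).

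Conversely, iid pairs are Markov pairs. By~\eqref{eq:transitive}, an oracle for (ii) or (iii) approximates $\Theta$ on the vertex-transitive graphs $\G[\mathcal{T}]$. Maximizing over $\mathcal{T}$ in~\eqref{eq:effective} approximates $\log\Theta(\G)$.\qed

\emph{Corollary~\ref{cor:dichotomy}.} Replacing $X_n$ by $X_{n-k+1}^n$ gives a Markov pair and changes $\log\chi(\G_K)$ by a bounded amount. If the confusion graph is a disjoint union of cliques, then so is $\B_K^{s,s}$. In that case $\Rf(\B_K^{s,s})$ is the logarithm of the size of the largest clique, and Theorem~\ref{thm:fixed} gives the algorithm.

Otherwise there are inputs $0,*,1$ such that $*$ is confusable with both others, while $0$ and $1$ are not confusable. By Corollary~\ref{cor:equiv} and its proof, it suffices to obtain $\Rf(\G)$ for an arbitrary graph $\G$.

Encode the vertices of $\G$ as words $\psi(a)\in\{0,*,1\}^r$. Use one coordinate for each vertex, in which this vertex has $0$. Use one coordinate for each non-adjacent pair, in which the two vertices have $0$ and $1$. All other entries are $*$. Then $\psi$ is injective, and two vertices are adjacent exactly when their words are confusable in every coordinate.

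Let the source emit frames $1^{r+1}0\,\psi(a)\,0$ of length $\ell=2r+3$, with independent uniform vertices $a$. Each frame is followed by an extra $0$ with probability $1/2$. The only runs of $r+1$ nonzero letters are the frame openings. The stationary version of this source is therefore Markov of finite order, and it is irreducible and aperiodic.

For the same reason, confusable words have their complete frame openings at the same positions. Apart from a bounded number of letters at the two ends, each component of $\G_K$ thus embeds in $\G^{\boxtimes\lfloor K/\ell\rfloor}$. Conversely, $\G_K$ contains this power. Hence $\Rf=\Rf(\G)/\ell$.\qed

\section{Zero-Error Coding of Hidden Markov Sources}
\label{sec:hidden}

Our proofs use the fact that $X_n$ and $Z_n$ together determine the state. Without this property, lossless lumping and zero-error coding can be as far apart as possible.

\begin{example}
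Let $X_n$ and $V_n$ be independent and uniform on $\X$. Let $B_n$ and $D_n$ be as before, but keep the mode hidden. Put $Z_n:=(B_n,X_n,V_n)$ in mode $0$ and $Z_n:=(B_n,V_n,X_n)$ in mode $1$. The triple $(X_n,Z_n,D_n)$ is an irreducible, aperiodic Markov chain.

Any two words $x,x'$ are confusable through the side information $z_t=(0,x_t,x'_t)$. Hence $\Rf=\Rv=\log|\X|$. On the other hand, $Z_1^n$ and $D_0$ determine $X_1^n$. So $H(X_1^n|Z_1^n)\le\log2$, and the constant lumping is lossless.
\end{example}

Theorem~\ref{thm:lump} therefore does not extend to hidden Markov pairs. We leave open whether their zero-error rates can still be approximated from Shannon capacities. For Markov pairs, we leave open the boundary case $M=e^{\Rf}$ of Theorem~\ref{thm:lump}(a).

\begin{thebibliography}{99}
\bibitem{GT} B.~C. Geiger and C.~Temmel, ``Lumpings of Markov chains, entropy rate preservation, and higher-order lumpability,'' \emph{J. Appl. Probab.}, vol.~51, 2014, arXiv:1212.4375.
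\bibitem{GH} B.~C. Geiger and C.~Hofer-Temmel, ``Graph-based lossless Markov lumpings,'' arXiv:1509.06580.
\bibitem{Wit} H.~S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{AO} N.~Alon and A.~Orlitsky, ``Source coding and graph entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Koulgi} P.~Koulgi, E.~Tuncel, S.~L. Regunathan, and K.~Rose, ``On zero-error source coding with decoder side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Charpenay} N.~Charpenay, M.~Le~Treust, and A.~Roumy, ``On the additivity of optimal rates for independent zero-error source and channel problems,'' arXiv:2407.02281.
\bibitem{Cover} T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{HW} M.~Hayashi and S.~Watanabe, ``Finite-length analyses for source and channel coding on Markov chains,'' arXiv:1309.7528.
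\bibitem{GK} L.~Gavalakis and I.~Kontoyiannis, ``Fundamental limits of lossless data compression with side information,'' arXiv:1912.05734.
\bibitem{LM} D.~Lind and B.~Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge Univ. Press, 1995.
\bibitem{GKV} L.~Gargano, J.~K\"orner, and U.~Vaccaro, ``Capacities: From information theory to extremal set theory,'' \emph{J. Combin. Theory Ser. A}, vol.~68, 1994.
\bibitem{Simonyi} G.~Simonyi, ``On Witsenhausen's zero-error rate for multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Tuncel} E.~Tuncel, J.~Nayak, P.~Koulgi, and K.~Rose, ``On complementary graph entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{AQ} M.~Allahbakhshi and A.~Quas, ``Class degree and relative maximal entropy,'' \emph{Trans. Amer. Math. Soc.}, vol.~365, 2013.
\bibitem{AHJ} M.~Allahbakhshi, S.~Hong, and U.~Jung, ``Structure of transition classes for factor codes on shifts of finite type,'' \emph{Ergodic Theory Dynam. Systems}, vol.~35, 2015.
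\bibitem{Shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, 1956.
\bibitem{KL} J.~K\"orner and G.~Longo, ``Two-step encoding for finite sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, 1981.
\bibitem{Marton} K.~Marton, ``On the Shannon capacity of probabilistic graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~57, 1993.
\bibitem{Vrana} P.~Vrana, ``Probabilistic refinement of the asymptotic spectrum of graphs,'' \emph{Combinatorica}, vol.~41, 2021.
\bibitem{Marcus} B.~Marcus, ``Factors and extensions of full shifts,'' \emph{Monatsh. Math.}, vol.~88, 1979.
\bibitem{Lovasz79} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
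\bibitem{HU} S.~H. Hassani and R.~Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{Lovasz75} L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, 1975.
\end{thebibliography}

\end{document}
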